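# Is Predictive Coding a Code? Kraft's Inequality for the Energy of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prada et al. interpret predictive coding (PC) as minimizing a two-part codelength in which the PC energy is the cost of the data. We ask whether this energy, minimized over the hidden activities, satisfies Kraft's inequality. It does not unless the output layer is constant, and we determine how large the violation can be. Among all networks with 1-Lipschitz activations and prescribed singular values, the diagonal linear network is the worst case up to two bits per output, at every depth and width. It is exactly the worst case for at most three layers or at most two outputs. We also identify the smallest layerwise penalty that restores Kraft's inequality. Finally, a Gaussian penalty of per-sample strength $\lambda$ has two sharp thresholds. It always restores the inequality if and only if $\lambda\ge1$, and it leaves a violation bounded in depth if and only if $\lambda\ge1/e$.

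## 1 Introduction

Compression is a long-standing explanation of why learning works. The *Minimum Description Length* (MDL) principle [1, 2] prefers the model that describes the data most briefly, counting the description of the model itself. Its force comes from Kraft's inequality, which prevents a code from giving short descriptions to too many outcomes. An objective that violates the inequality can appear to compress pure noise.

*Predictive coding* (PC) [3] trains a network by minimizing a sum of local prediction errors, first over the hidden activities and then over the weights. Prada et al. [4] read this procedure as MDL, with a Gaussian prior supplying the model cost. In their worked examples (Appendices B and C of [4]), the energy at the inferred activities supplies the data cost. Those activities are fitted to the label, however, and a decoder does not know them.

**From Energy to Codelength: An Unchecked Step.** It is known from sparse coding that point estimates of latent variables discard a volume term [5], which bits-back coding accounts for by using a full posterior [6]. For PC, Zahid et al. [7] describe the missing term through the Laplace approximation, and Oliviers et al. [8] observe that the variational bound behind PC is infinitely loose. Innocenti et al. [9, 10] compute the minimized energy exactly for linear networks. In universal coding, Mourtada [11] proves that contracting the means of a Gaussian location model cannot increase its minimax regret, and Aishwarya and Li [12] prove an entropic counterpart. These two comparisons concern a single contraction, whereas a deep network alternates contractions, anisotropic linear maps and fresh errors. To our knowledge, the Kraft sum of a nonlinear PC network has not been bounded before.

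**This paper determines how much the PC energy can undercharge for the data, and which penalties make up the difference.**

**Summary of Contributions.** Let $K$ be the Kraft sum of a network with weights $\theta_1,\dots,\theta_L$ and $m$ outputs. A code needs $K\le1$.

> ★ **Layerwise Repair (Theorem 1).**
> $$0\le\ln K\le\tfrac12\sum_{l=2}^L\ln\det(I+\theta_l\theta_l^\top),$$
> and no smaller penalty, applied to each layer alike, gives a valid bound.
>
> ★ **Linear Networks Are Essentially the Worst Case (Theorem 2, the main result).** If $K_{\rm lin}$ is the Kraft sum of the diagonal linear network with the same singular values, then
> $$K\le4^mK_{\rm lin}.$$
> The factor $4^m$ can be dropped when $L\le3$ or $m\le2$.
>
> ★ **Two Thresholds (Theorem 3).** After a per-sample charge of $\frac\lambda2\|\theta\|^2$, the worst remaining violation is zero exactly when $\lambda\ge1$. For every $\lambda>0$ it is within $2m$ nats of
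> $$\tfrac m2(L-1)\ln^+\tfrac1{e\lambda}.$$

## 2 Background and Motivation

Vector norms are Euclidean, and $\|\theta\|^2=\sum_l\|\theta_l\|_F^2$. We write $a\vee b=\max(a,b)$, $a_+=a\vee0$ and $\ln^+a=(\ln a)_+$. Scalar functions act on symmetric matrices through their eigenvalues.

**Codelengths.** A function $\ell$ on $\mathbb R^m$ is an idealized codelength, in nats, if $\int e^{-\ell(y)}dy\le1$ [2]. As usual, we omit the discretization cost, which is common to all models.

**Predictive Coding Networks (PCNs).** A PCN of depth $L\ge2$ has weights $\theta_l\in\mathbb R^{n_l\times n_{l-1}}$, with $n_L=m$, and 1-Lipschitz activations $f_l:\mathbb R^{n_l}\to\mathbb R^{n_l}$. The activations may include biases and need not act coordinatewise. With $x_0=x$ and $x_L=y$ clamped, inference yields
$$E_\theta(y\mid x)=\inf_{x_1,\dots,x_{L-1}}\ \frac12\sum_{l=1}^L\|x_l-f_l(\theta_lx_{l-1})\|^2 .$$
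Put $\ell_\theta=E_\theta+\frac m2\ln2\pi$. The constant is the one that makes the feedforward squared loss an exact codelength. With a prior $\mathcal N(0,\sigma^2I)$, and up to its normalizing constant, the two-part objective is
$$\hat C(\theta)=\frac1N\sum_{i=1}^N\ell_\theta(y^{(i)}\mid x^{(i)})+\frac\lambda2\|\theta\|^2,\qquad\lambda=\frac1{N\sigma^2}.\tag{1}$$

**Motivation.** Whether (1) measures compression depends on the following quantity.

**Definition 1 (Kraft Sum and Deficit).** The *Kraft sum* is $K_\theta(x)=\int_{\mathbb R^m}e^{-\ell_\theta(y\mid x)}dy$. The *deficit* is $\ln K_\theta(x)$.

The deficit is the least amount that must be added to $\ell_\theta(\cdot\mid x)$ to obtain a codelength. It is owed once per sample.

Our upper bounds on it extend to two common variants. Stopping inference early only raises the energy. The energy with errors $x_l-\theta_lf(x_{l-1})$ dominates one of the form above, by the substitution $x_l\mapsto f(x_l)$ for $l<L$.

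## 3 Theoretical Foundation: Kraft Sums via Gaussian Comparison

For maps $\phi:\mathcal I\to\mathbb R^n$ and $w:\mathcal I\to[0,\infty)$ on a nonempty set, define
$$\mathcal W(\phi,w)=(2\pi)^{-n/2}\int\sup_{i}e^{-w(i)-\|y-\phi(i)\|^2/2}\,dy=\mathbb E\sup_ie^{\langle g,\phi(i)\rangle-\|\phi(i)\|^2/2-w(i)},$$
where $g$ is a standard Gaussian vector. This is a weighted Wills functional [13], or equivalently a Shtarkov integral with a luckiness function [14, 2].

Parametrize the activities by their errors $\epsilon_l$. The predictions are then $\mu_1=f_1(\theta_1x)$ and $\mu_l=f_l(\theta_l(\mu_{l-1}+\epsilon_{l-1}))$, and
$$K_\theta(x)=\mathcal W\Big(\mu_L,\ \tfrac12\textstyle\sum_{l<L}\|\epsilon_l\|^2\Big).\tag{2}$$

The first tool is Mourtada's comparison theorem [11, Theorem 4.1] with weights added. The same Slepian-type interpolation proves it, and we include the argument for completeness.

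**Lemma 1 (Comparison).** *If $\|\phi(i)-\phi(k)\|\le\|\psi(i)-\psi(k)\|$ for all $i,k$, then $\mathcal W(\phi,w)\le\mathcal W(\psi,w)$. The two maps may take values in spaces of different dimensions.*

*Proof.*

(i) **Reduction.** Both suprema may be restricted to countably many indices whose triples $(\phi(i),\psi(i),w(i))$ are dense among all such triples. By monotone convergence we may take $\mathcal I$ finite.

(ii) **Interpolation.** For independent standard Gaussians $g,g'$, let
$$X_i(t)=\sqrt t\langle g,\psi(i)\rangle+\sqrt{1-t}\langle g',\phi(i)\rangle,\qquad Z_i=X_i-\tfrac12\operatorname{Var}X_i-w(i).$$
Put $\Delta_{ik}=\langle\psi(i),\psi(k)\rangle-\langle\phi(i),\phi(k)\rangle$ and $H(z)=(\sum_ie^{pz_i})^{1/p}$, with $p>1$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb EH(Z)=\frac12\sum_{i,k}\Delta_{ik}\,\mathbb E\partial_{ik}H-\frac12\sum_i\Delta_{ii}\,\mathbb E\partial_iH .$$

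(iii) **Sign.** Since $\sum_k\partial_kH=H$, we have $\sum_k\partial_{ik}H=\partial_iH$. The derivative therefore equals
$$-\frac14\sum_{i\ne k}(\Delta_{ii}+\Delta_{kk}-2\Delta_{ik})\,\mathbb E\partial_{ik}H.$$
The brackets are nonnegative by hypothesis, and $\partial_{ik}H\le0$ for $i\ne k$. Integrate over $t\in[0,1]$ and let $p\to\infty$. ∎

**Lemma 2 (Eliminating a Linear Error).** *Let $\phi'(i,\epsilon)=\phi(i)+B\epsilon$ and $w'(i,\epsilon)=w(i)+\|\epsilon\|^2/2$. With $M=I+BB^\top$,*
$$\mathcal W(\phi',w')=(\det M)^{1/2}\,\mathcal W(M^{-1/2}\phi,w).$$

*Proof.* Use $\min_\epsilon\{\|\epsilon\|^2+\|v-B\epsilon\|^2\}=v^\top M^{-1}v$ and substitute $y=M^{1/2}y'$. ∎

We also use an elementary form of Douglas's lemma [15]. If $AA^\top\preceq BB^\top+sI$ with $s\ge0$, then for every $\xi$ there are $\epsilon,\xi'$ with
$$A\xi=B\epsilon+\sqrt s\,\xi',\qquad\|\epsilon\|^2+\|\xi'\|^2\le\|\xi\|^2.\tag{3}$$
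Indeed, the image of the unit ball under $A$ has a support function no larger than that of its image under $[B\ \ \sqrt sI]$.

### 3.1 From Comparison to Coding: The Layerwise Bound

**Theorem 1 (Failure and Layerwise Repair).** *For every PCN and every input,*
$$0\le\ln K_\theta(x)\le\Lambda(\theta):=\frac12\sum_{l=2}^L\ln\det(I+\theta_l\theta_l^\top).$$
*The deficit is zero if and only if $z\mapsto f_L(\theta_Lz)$ is constant.*

*Moreover, let $P$ be a function on matrices with $P(0)=0$. If $\ln K_\theta(x)\le\sum_lP(\theta_l)$ for all PCNs, then $P(A)\ge\frac12\ln\det(I+AA^\top)$ for every $A$.*

*Proof.*

(i) **Failure.** Let $\hat y$ be the feedforward output. The feedforward activities give $E_\theta(y\mid x)\le\frac12\|y-\hat y\|^2$, so $K_\theta(x)\ge1$. Equality holds if the last layer is constant. If that layer also takes a value $v\ne\hat y$, then $E_\theta(y\mid x)\le c+\frac12\|y-v\|^2$ for some finite $c$. This is strictly less than $\frac12\|y-\hat y\|^2$ on a half-space, so $K_\theta(x)>1$.

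(ii) **Repair.** Give $\mu_l$ the weight $\frac12\sum_{k<l}\|\epsilon_k\|^2$, and let $M=I+\theta_l\theta_l^\top$. Both $f_l$ and $M^{-1/2}\theta_l$ are 1-Lipschitz. Lemmas 1 and 2 therefore give
$$\mathcal W(\mu_l)\le\mathcal W(\theta_l\mu_{l-1}+\theta_l\epsilon_{l-1})=(\det M)^{1/2}\mathcal W(M^{-1/2}\theta_l\mu_{l-1})\le(\det M)^{1/2}\mathcal W(\mu_{l-1}).$$
Since $\mathcal W(\mu_1)=1$, the bound follows from (2).

(iii) **Minimality.** Take $L=2$, identity activations, $\theta_1=0$ and $\theta_2=A$. Lemma 2 gives $K^2=\det(I+AA^\top)$. ∎

**Interpretation.** For any prior $p$ on a countable set of weights, the length
$$-\ln p(\theta)+\sum_i\big[\ell_\theta(y^{(i)}\mid x^{(i)})+\Lambda(\theta)\big]$$
defines a valid two-part code. The correction is a sum over layers, so PC sweeps remain layerwise. It can be wasteful, however, because it charges for every hidden direction, even one that never reaches the output.

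### 3.2 The Worst Case at Every Depth

Let $\tau_{l,1}\ge\tau_{l,2}\ge\cdots$ be the squared singular values of $\theta_l$, padded with zeros. Define
$$S_j=1+\tau_{L,j}+\tau_{L,j}\tau_{L-1,j}+\dots+\tau_{L,j}\cdots\tau_{2,j},\qquad K_{\rm lin}(\theta)=\prod_{j=1}^mS_j^{1/2}.$$
With identity activations, (2) and Lemma 2 give
$$K^2=\det\Big(I+\sum_{l\ge2}(\theta_L\cdots\theta_l)(\theta_L\cdots\theta_l)^\top\Big),$$
the determinant of the rescaling matrix of [9]. Hence $K_{\rm lin}$ is attained by the linear network whose weights are diagonal with decreasing entries. The next theorem says that no choice of singular vectors or activations can exceed it by much.

**Theorem 2 (Linear Networks Are Essentially Extremal).** *For every PCN and every input,*
$$K_\theta(x)\le4^mK_{\rm lin}(\theta).$$
*The sharp bound $K_\theta(x)\le K_{\rm lin}(\theta)$ holds in each of the following cases:*

*(a) $L\le3$.*

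*(b) The vectors $(\tau_{2,j},\dots,\tau_{L,j})$, for $j\le m$, take at most two distinct values. In particular, this covers $m\le2$.*

The proof splits each error into an isotropic part and a remainder. The isotropic part passes forward through an activation by the Lipschitz property. The remainder is measured by $\mathcal W$, which passes backward by Lemma 1. Two scalar recursions, like those of the two-filter smoother [16], keep track of the scales.

**Definition 2 (Guides).** *Guides* are numbers $0<a_l\le b_l$ for $2\le l\le L$. They determine
$$r_1=1,\quad r_l=1+a_lr_{l-1},\qquad\bar r_L=0,\quad\bar r_{l-1}=\frac{1+\bar r_l}{b_l},\qquad\rho_l=r_l+\bar r_l,$$
and
$$c_l(\tau)=\frac{r_{l-1}(\tau\vee a_l)+\bar r_{l-1}(\tau\vee b_l)}{\rho_l}.$$

Since $\rho_l=a_lr_{l-1}+b_l\bar r_{l-1}$, the nondecreasing function $c_l$ equals $1$ on $[0,a_l]$. Also $c_l(\tau)\le(\tau\vee b_l)\rho_{l-1}/\rho_l$ for all $\tau$. So if $\tau_{l,j}\le a_l$ for all $2\le l\le k$, the product telescopes:
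$$\rho_L\prod_{l=2}^Lc_l(\tau_{l,j})\le\rho_k\prod_{l>k}(\tau_{l,j}\vee b_l).\tag{4}$$

**Lemma 3 (Guided Bound).** *For any guides,*
$$K_\theta(x)^2\le\rho_L^m\prod_{l=2}^L\prod_{j\ge1}c_l(\tau_{l,j}).$$

*Proof.* Let $E_l(z)$ be the infimum of the first $l$ terms of the energy subject to $x_l=z$. We construct pairs $(\phi_l,w_l)$ such that
$$E_l(z)\ge\inf_i\Big\{w_l(i)+\frac{\|z-\phi_l(i)\|^2}{2r_l}\Big\},\tag{5}$$
and we bound $W_l=\mathcal W(\phi_l/\sqrt{\rho_l},w_l)$.

(i) **Construction.** For $l=1$, use a single index with $\phi_1=f_1(\theta_1x)$ and $w_1=0$. Then (5) holds and $W_1=1$. For $l\ge2$, put
$$G=\theta_l\theta_l^\top,\qquad\Sigma=\rho_lc_l(G),\qquad B=(\Sigma-\rho_lI)^{1/2},$$
$$\phi_l(i,\epsilon)=f_l(\theta_l\phi_{l-1}(i)+B\epsilon),\qquad w_l(i,\epsilon)=w_{l-1}(i)+\tfrac12\|\epsilon\|^2 .$$
We have $B^2=r_{l-1}(G-a_lI)_++\bar r_{l-1}(G-b_lI)_+$, and therefore
$$r_{l-1}G\preceq B^2+a_lr_{l-1}I,\qquad\rho_{l-1}G\preceq\Sigma.\tag{6}$$

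(ii) **Forward step.** Fix $z$, $z'$ and $i$, and write $z'=\phi_{l-1}(i)+\sqrt{r_{l-1}}\,\xi$. By (3) and the first inequality in (6),
$$\theta_lz'=\theta_l\phi_{l-1}(i)+B\epsilon+\sqrt{a_lr_{l-1}}\,\xi',\qquad\|\epsilon\|^2+\|\xi'\|^2\le\|\xi\|^2 .$$
Let $d=\|z-f_l(\theta_lz')\|$. The Lipschitz property and Cauchy–Schwarz give
$$\|z-\phi_l(i,\epsilon)\|^2\le\big(d+\sqrt{a_lr_{l-1}}\,\|\xi'\|\big)^2\le r_l\,(d^2+\|\xi'\|^2).$$
Hence
$$w_{l-1}(i)+\tfrac12\|\xi\|^2+\tfrac12d^2\ge w_l(i,\epsilon)+\frac{\|z-\phi_l(i,\epsilon)\|^2}{2r_l}.$$
By (5) at level $l-1$, the infimum of the left side over $i$ and $z'$ is at most $E_l(z)$. This proves (5) at level $l$.

(iii) **Backward step.** Remove $f_l$ by Lemma 1 and eliminate $\epsilon$ by Lemma 2:
$$W_l\le\det(\Sigma/\rho_l)^{1/2}\,\mathcal W(\Sigma^{-1/2}\theta_l\phi_{l-1},w_{l-1}).$$
By the second inequality in (6), $\Sigma^{-1/2}\theta_l$ has operator norm at most $\rho_{l-1}^{-1/2}$. Lemma 1 then yields $W_l^2\le W_{l-1}^2\prod_jc_l(\tau_{l,j})$.

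(iv) **Conclusion.** Since $\rho_L=r_L$, (5) at level $L$ gives $K_\theta(x)\le\rho_L^{m/2}W_L$. ∎

It remains to find one pair of guides that serves all $m$ indices at once, with a loss that does not accumulate over the layers.

**Lemma 4 (Good Guides Exist).** *For any numbers $\tau_{l,1}\ge\dots\ge\tau_{l,m}>0$, $2\le l\le L$, there are guides with $a_l\ge\tau_{l,m}$ for all $l$ such that*
$$\rho_L\prod_{l=2}^Lc_l(\tau_{l,j})\le16\,S_j\qquad\text{for every }j\le m.$$

The proof is in Appendix A.

*Proof of Theorem 2.* We may treat $\tau_{l,1},\dots,\tau_{l,m}$ as positive. Otherwise, choose guides for $\tau_{l,j}+\eta$, use the monotonicity of $c_l$, and let $\eta\downarrow0$.

(i) **General case.** Use the guides of Lemma 4 in Lemma 3. Each index $j>m$ contributes $1$, because $\tau_{l,j}\le a_l$. Thus $K_\theta(x)^2\le\prod_{j\le m}16S_j$.

(ii) **Case (b).** Take $a_l=\tau_{l,m}$ and $b_l=\tau_{l,1}$. Indices $j>m$ again contribute $1$. For $j=m$, (4) with $k=L$ gives $\rho_L=S_m$. For $j=1$, (4) with $k=1$ gives $(1+\bar r_1)\prod_lb_l=S_1$. Every other $j\le m$ has the same vector as one of these two.

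(iii) **Case (a).** For $L=2$ this is Theorem 1. The case $L=3$ is proved in Appendix B. ∎

**Implication.** Theorem 2 is a nonlinear counterpart of Horn's inequality for the singular values of a product [17]. The $j$-th singular values of different layers multiply with one another, although arbitrary contractions act between them. Only the top $m$ singular values of each layer matter.

Simpler bounds lose much more. For $m\times m$ orthogonal weights, Theorem 1 gives $\frac m2(L-1)\ln2$, while the exact worst deficit is $\frac m2\ln L$. Using only operator norms gives $\frac m2\ln S_1$, which is $m$ times too large for rank-one weights.

The theorem also limits how far inference can lower the energy of noisy labels.

**Corollary 1 (Noise Floor).** *If the conditional differential entropy $h=h(Y\mid X)$ is finite, then every PCN satisfies*
$$\mathbb E\,E_\theta(Y\mid X)\ge\frac m2\cdot\frac{e^{2h/m}}{2\pi e}\cdot\frac1{16\,(S_1\cdots S_m)^{1/m}}.$$
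*In cases (a) and (b), the $16$ can be replaced by $1$.*

*Proof.* For $\beta>0$, $\beta E_\theta(y\mid x)$ is the energy at $(\sqrt\beta x,\sqrt\beta y)$ of the PCN with the same weights and activations $\sqrt\beta f_l(\cdot/\sqrt\beta)$. These are 1-Lipschitz, so $\int e^{-\beta E_\theta}dy\le(2\pi/\beta)^{m/2}4^mK_{\rm lin}$. Gibbs' inequality gives
$$h\le\beta\,\mathbb EE_\theta+\tfrac m2\ln(2\pi/\beta)+\ln(4^mK_{\rm lin}).$$
Minimize over $\beta$. In cases (a) and (b) the factor $4^m$ is absent. ∎

### 3.3 Two Thresholds for the Gaussian Prior

The penalty in (1) might pay the deficit by itself. To measure what it leaves unpaid, define
$$D_{L,m}(\lambda)=\sup\Big\{\ln K_\theta(x)-\frac\lambda2\|\theta\|^2\Big\},$$
where the supremum runs over all PCNs of depth $L$ with $m$ outputs, and over all inputs. This is the least constant whose addition makes $\ell_\theta+\frac\lambda2\|\theta\|^2$ a codelength for every such network.

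**Theorem 3 (Weight Decay Thresholds).** *Let $L\ge2$ and $\lambda>0$. Then $D_{L,m}(\lambda)=0$ if and only if $\lambda\ge1$. Moreover,*
$$0\le D_{L,m}(\lambda)-\frac m2(L-1)\ln^+\frac1{e\lambda}\le\Big(\frac12+\ln4\Big)m.$$
*In particular, $\sup_LD_{L,m}(\lambda)$ is finite if and only if $\lambda\ge1/e$.*

*Proof.*

(i) **Lower bounds.** Use identity activations, widths $m$ and $\theta_1=0$. Zero weights give $D\ge0$. Taking $\theta_l=\lambda^{-1/2}I$ for all $l\ge2$ gives $D\ge\frac m2(L-1)\ln\frac1{e\lambda}$. For $\lambda<1$, taking $\theta_L=(1/\lambda-1)^{1/2}I$ and all other weights zero gives $D\ge\frac m2(\lambda-1-\ln\lambda)>0$.

(ii) **The threshold $1$.** By Theorem 1, $\ln K\le\Lambda(\theta)\le\frac12\|\theta\|^2$. Hence $D=0$ for $\lambda\ge1$.

(iii) **The threshold $1/e$.** Let $M=1\vee\frac1{e\lambda}$. For $s\ge1$ and $\tau\ge0$,
$$\frac{(1+\tau s)+e-1}{s+e-1}=\frac{(e+\tau)+\tau(s-1)}{e+(s-1)}\le\Big(1+\frac\tau e\Big)\vee\tau\le Me^{\lambda\tau}.$$
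The last step uses $1+\tau/e\le M(1+\lambda\tau)$ and $e\lambda\tau\le e^{\lambda\tau}$. Now $S_j$ is obtained from $s=1$ by applying $s\mapsto1+\tau_{l,j}s$ for $l=2,\dots,L$. Therefore
$$S_j\le e\,M^{L-1}\exp\Big(\lambda\sum_{l\ge2}\tau_{l,j}\Big).$$
Substituting this into Theorem 2 gives the upper bound. ∎

**Implication.** A fixed prior charged once per dataset has $\lambda=1/(N\sigma^2)$. For $N\sigma^2\ge e$, the worst unpaid deficit is then $\frac m2(L-1)\ln(N\sigma^2/e)+O(m)$ nats *per sample*. Theorem 2 of [4] instead charges the prior once per sample, which corresponds to $\lambda=1/\sigma^2$. The quadratic penalty then always covers the deficit exactly when $\sigma^2\le1$.

## 4 Closed-Form Validation: Three Examples

### 4.1 The Uncorrected Objective Compresses Noise

Take identity activations, $\theta_1=0$ and $\theta_l=N^{1/(2L)}I_m$ for $l\ge2$. Then $E_\theta(y\mid x)\le\frac12N^{-(L-1)/L}\|y\|^2$, and the penalty in (1) is also $O(N^{-(L-1)/L})$. For i.i.d. labels with a finite second moment, $\hat C$ therefore tends to $\frac m2\ln2\pi$, however large their entropy is. This network ignores its input, and its apparent compression is paid for by the deficit.

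### 4.2 ReLU Networks Approach the Linear Value

Take ReLU activations without biases, $m\times m$ diagonal weights with positive decreasing entries, and input $x=(t,\dots,t)$. Fix a residual $y-\hat y$. For large $t$, the optimal activities of the corresponding linear network have positive pre-activations, so they have the same energy in the ReLU network. Fatou's lemma gives $\liminf_{t\to\infty}K_\theta(x)\ge K_{\rm lin}(\theta)$. Approximating zero weights by small positive ones shows that Theorem 3 also holds when the supremum is restricted to ReLU networks.

### 4.3 Linearization Does Not Bound the Deficit

One might try to prove Theorem 2 by applying the linear formula to Jacobians. This approach fails.

For $m\ge2$, consider the disjoint open cones $C_j=\{z\in\mathbb R^m:z_j>|z_k|\text{ for all }k\ne j\}$. Define a winner-take-all activation by $f(z)_j=\operatorname{dist}(z,\mathbb R^m\setminus C_j)$. It is 1-Lipschitz, since each coordinate is, and since $f(z)_j+f(z')_k\le\|z-z'\|$ for $z\in C_j$, $z'\in C_k$, $j\ne k$.

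Take $L=2$, $\theta_1=0$, $f_1$ the identity, $\theta_2=I$ and $f_2=f$. The Jacobian of $f$ has rank and norm at most one almost everywhere, so the corresponding linearizations have deficit at most $\frac12\ln2$. However, $f(t\mathbf e_j)=t\mathbf e_j/\sqrt2$ for $t\ge0$. By (2) and Jensen's inequality,
$$\ln K\ge\mathbb E\max_j\sup_{t\ge0}\Big(\frac{tg_j}{\sqrt2}-\frac{3t^2}4\Big)=\frac16\,\mathbb E\big(\max_jg_j\big)_+^2=\Big(\frac13-o(1)\Big)\ln m .$$
Inference can hide information in its choice of region, which a local linearization does not detect.

## 5 Discussion and Conclusion

The minimized PC energy becomes a codelength only after a correction is paid for each sample. For given singular values, the worst-case correction is that of a linear network, up to two bits per output. The MDL interpretation proposed in [4] can therefore be made literal by adding $\Lambda(\theta)$, by adding $\ln(4^mK_{\rm lin}(\theta))$, or by using weight decay of per-sample strength at least one.

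**Limitations and Future Work.** We have not determined whether the factor $4^m$ can always be removed when $L\ge4$ and $m\ge3$, and we know no network with $K_\theta(x)>K_{\rm lin}(\theta)$. The bounds are worst-case over activations and inputs, so a particular trained network may have a much smaller deficit. We treat real-valued labels and squared errors, and we have not tested how the corrections affect training.

## Appendix A: Proof of Lemma 4

We view each index $j$ as a probability distribution on the layers and cut the layers into epochs using the upper envelope of these distributions. The guides are chosen so that contributions from distant epochs decay geometrically.

(i) **The envelope.** For $j\le m$ and $1\le l\le L$, define
$$p_j(l)=\frac1{S_j}\prod_{k>l}\tau_{k,j},\qquad\nu_l=\max_{j\le m}p_j(l),\qquad q_j(l)=\frac{p_j(l)}{\nu_l}\in(0,1].$$
Each $p_j$ sums to one, so $\nu_l\le1$. Since $p_j(l-1)/p_j(l)=\tau_{l,j}$, the ratio $p_j/p_{j'}$ is nonincreasing in $l$ whenever $j\le j'$.

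Thus $q_j=\min_{j'}p_j/p_{j'}$ is a minimum of monotone sequences. It is therefore unimodal: nondecreasing up to any of its maximizers, and nonincreasing afterwards. The sequence $q_m$ is nondecreasing.

For $l\ge2$, set
$$t_l=\frac{\nu_{l-1}}{\nu_l},\qquad u_{l,j}=\frac{\tau_{l,j}}{t_l}=\frac{q_j(l-1)}{q_j(l)}.$$
Then $u_{l,j}$ is nonincreasing in $j$, and $u_{l,m}\le1$. Unimodality and $p_j(L)=1/S_j$ give
$$\prod_{l=2}^L(u_{l,j}\vee1)=\frac{\max_lq_j(l)}{q_j(L)}\le\nu_LS_j.\tag{7}$$

(ii) **Epochs.** Let $k_1=1$. Given $k_i$, let $k_{i+1}$ be the least $k\le L$ with $\sum_{l=k_i}^k\nu_l\ge2$. It exceeds $k_i$ because $\nu_l\le1$. Stop at $k_I$ when no such $k$ exists. The integer intervals
$$J_i=[k_i,k_{i+1})\quad(i<I),\qquad J_I=[k_I,L]$$
partition $\{1,\dots,L\}$, and each has $\nu$-mass less than $2$.

Choose $j_i$ with $q_{j_i}(k_i)=1$. For $i<I$, unimodality gives
$$1\ge\sum_{l=k_i}^{k_{i+1}}\nu_l\,q_{j_i}(l)\ge2\,q_{j_i}(k_{i+1}).$$
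In the same way, $q_{j_{i+1}}(k_i)\le\frac12$. So $p_{j_i}/p_{j_{i+1}}$ is at least $2$ at $k_i$ and at most $\frac12$ at $k_{i+1}$. This forces $j_i<j_{i+1}$.

(iii) **The guides.** Fix $i<I$ and consider the layers $k_i<l\le k_{i+1}$. On this range the numbers $u_{l,j_i}$ are at least $1$, with product at least $2$. The numbers $u_{l,j_{i+1}}$ are at most $1$, with product at most $\frac12$. By continuity we can choose
$$\alpha_l\in[u_{l,j_{i+1}},1],\qquad\beta_l\in[1,u_{l,j_i}]$$
so that, over this range, $\prod\alpha_l=\frac12$ and $\prod\beta_l=2$. For $l>k_I$, put $\alpha_l=\beta_l=1$.

Set $a_l=t_l\alpha_l$ and $b_l=t_l\beta_l$. Then $\tau_{l,m}\le a_l\le b_l$ for all $l$.

(iv) **The scales.** Unrolling the recursions of Definition 2 gives
$$\nu_k\rho_k=\sum_{l<k}\nu_l\prod_{l<l'\le k}\alpha_{l'}+\sum_{l\ge k}\nu_l\prod_{k<l'\le l}\beta_{l'}^{-1}.$$
Take $k=k_i$ and $l\in J_h$. The coefficient of $\nu_l$ is at most $2^{-(i-1-h)}$ if $h<i$, and at most $2^{-(h-i)}$ if $h\ge i$. Each $J_h$ has mass less than $2$, so each of the two sums is at most $4$. Hence
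$$\nu_{k_i}\rho_{k_i}\le8.\tag{8}$$

(v) **The cost of one index.** Fix $j\le m$. Let $i$ be the largest index with $j_i\le j$, or $i=1$ if there is none. Consider a layer $l\in(k_h,k_{h+1}]$ with $h<I$.

- If $h<i$, then $j\ge j_{h+1}$, so $u_{l,j}\le\alpha_l$. Equivalently, $\tau_{l,j}\le a_l$.
- If $h=i$, we use $u_{l,j}\vee\beta_l\le\beta_l(u_{l,j}\vee1)$. These $\beta_l$ have product $2$.
- If $h>i$, then $j<j_h$, so $u_{l,j}\ge\beta_l\ge1$ and $u_{l,j}\vee\beta_l=u_{l,j}\vee1$.

The last identity also holds for $l>k_I$, where $\beta_l=1$. By the first case, (4) applies with $k=k_i$. Combining it with $\prod_{l>k_i}t_l=\nu_{k_i}/\nu_L$, (7) and (8), we obtain
$$\rho_L\prod_{l=2}^Lc_l(\tau_{l,j})\le\rho_{k_i}\frac{\nu_{k_i}}{\nu_L}\prod_{l>k_i}(u_{l,j}\vee\beta_l)\le\frac8{\nu_L}\cdot2\nu_LS_j=16\,S_j.\qquad∎$$

## Appendix B: The Sharp Bound for Three Layers

**Lemma 5 (One Contraction Between Two Matrices).** *Let $A$ and $T$ have squared singular values $s_1\ge s_2\ge\cdots$ and $t_1\ge t_2\ge\cdots$, padded with zeros. Let $F$ be a 1-Lipschitz map for which $TF(A\epsilon)$ is defined. Then*
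$$V(T,F,A):=\mathcal W\big(\epsilon\mapsto TF(A\epsilon),\ \tfrac12\|\epsilon\|^2\big)\le\prod_j(1+s_jt_j)^{1/2}.$$

*Proof.* We induct on $p+q$, where $p=\operatorname{rank}A$ and $q=\operatorname{rank}T$. If either rank is zero, the map is constant and $V=1$.

Otherwise, take thin singular value decompositions and absorb the two inner singular frames into $F$. The outer frame of $T$ is an isometry, which leaves $\mathcal W$ unchanged by Lemma 1. Components of $\epsilon$ in $\ker A$ only add weight. We may thus assume that $A$ and $T$ are positive diagonal matrices of sizes $p$ and $q$, with $F:\mathbb R^p\to\mathbb R^q$.

(i) **If $p\ge q$, lower the rank of $A$.** Let $s=s_q$ and $A'=(A^2-sI)_+^{1/2}$, which has rank less than $p$. By (3) and the Lipschitz property, for each $\epsilon$ there are $\epsilon'\in\mathbb R^p$ and $\xi\in\mathbb R^q$ with
$$F(A\epsilon)=F(A'\epsilon')+\sqrt s\,\xi,\qquad\|\epsilon'\|^2+\|\xi\|^2\le\|\epsilon\|^2 .$$
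Enlarging the supremum to all pairs $(\epsilon',\xi)$ and applying Lemma 2 gives
$$V(T,F,A)\le\det(I+sT^2)^{1/2}\;V\big((I+sT^2)^{-1/2}T,\ F,\ A'\big).$$
The new squared singular values, $(s_j-s)_+$ and $t_j/(1+st_j)$, are still in decreasing order. By induction,
$$V^2\le\prod_{j\le q}(1+st_j)\Big(1+\frac{(s_j-s)t_j}{1+st_j}\Big)=\prod_{j\le q}(1+s_jt_j).$$

(ii) **If $p<q$, lower the rank of $T$.** Let $t=t_p$ and $T'=(T^2-tI)_+^{1/2}$, which has rank less than $q$. We have $T^2\preceq T'^2+tI$, and $F$ is 1-Lipschitz. So the map $\epsilon\mapsto(T'F(A\epsilon),\sqrt tA\epsilon)$ has increments at least as long as those of $\epsilon\mapsto TF(A\epsilon)$. By Lemma 1 it suffices to bound its functional.

Let $z\in\mathbb R^p$ be the integration variable for the second component, and put $G=I+tA^2$. Completing the square gives
$$\|\epsilon\|^2+\|z-\sqrt tA\epsilon\|^2=z^\top G^{-1}z+\|\epsilon'\|^2,\qquad\epsilon=\sqrt t\,G^{-1}Az+G^{-1/2}\epsilon' .$$
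The translate $F_z(v)=F(v+\sqrt t\,AG^{-1}Az)$ is 1-Lipschitz, and
$$V(T,F,A)\le(2\pi)^{-p/2}\int e^{-z^\top G^{-1}z/2}\;V(T',F_z,AG^{-1/2})\,dz .$$
The inductive bound is uniform in $z$, and the Gaussian integral equals $(\det G)^{1/2}$. Therefore
$$V^2\le\prod_{j\le p}(1+ts_j)\Big(1+\frac{(t_j-t)s_j}{1+ts_j}\Big)=\prod_{j\le p}(1+s_jt_j).\qquad∎$$

*Proof of Theorem 2 for $L=3$.* Put $F(v)=f_2(\theta_2\mu_1+v)$, so that $\mu_3=f_3(\theta_3F(\theta_2\epsilon_1)+\theta_3\epsilon_2)$. Let $M=I+\theta_3\theta_3^\top$. By (2) and Lemmas 1, 2 and 5,
$$K_\theta(x)^2\le\det M\cdot V(M^{-1/2}\theta_3,F,\theta_2)^2\le\prod_{j\le m}(1+\tau_{3,j})\Big(1+\frac{\tau_{3,j}\tau_{2,j}}{1+\tau_{3,j}}\Big)=\prod_{j\le m}S_j.\qquad∎$$
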